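# ON THE SCALARIZATION OF PSEUDOCONCAVE VECTOR PROBLEMS: A LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of $s\ge 2$ pseudoconcave functions with locally Lipschitz gradients on a compact convex subset of $\mathbb R^n$. We ask which efficient values are obtained exactly by the exponential scalarization of Cambini, Marchi and Martein.

If the feasible set is a polytope, or is defined by finitely many constraints of the same class with a Slater point, almost every efficient value is obtained, in the sense of $(s-1)$-dimensional measure. For a general convex set this is false, already for one linear and one linear fractional objective in three variables. It becomes true for every compact convex set when the exponent is multiplied by $\sqrt{\log(1/t)\log\log\log(1/t)}$, where $t$ is the size of the increment of the objective. No factor of smaller order suffices.

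When no objective has a feasible critical point, we also show that dividing each exponential term by the norm of the corresponding gradient gives a scalar problem which characterizes all weakly efficient points.

## 1. Introduction

Weighted sums reach all efficient points of a concave vector problem, but they can miss efficient points of a pseudoconcave one. Nonsmooth scalarizing functions need no concavity at all [9], so the question is whether generalized concavity allows smooth ones. Cambini, Marchi and Martein [5] proposed the function $\sum_i\lambda_i z_ie^{-\mu z_i}$, where $z$ is the increment of the objectives. Their result for quasi-concave problems requires a strongly quasi-concave objective, which excludes, for instance, linear fractional problems in general.

Later exactness results for powers [13], exponentials [14] and the smooth Tchebycheff function [15] make second order assumptions on the efficient frontier itself. Neussel and Stein [17] weaken the assumptions needed for weighted norms, and bound the parameter required to approximate a properly efficient point. To our knowledge it has not been determined how much regularity of the frontier follows from pseudoconcavity alone.

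We answer this question for objectives with locally Lipschitz gradients on a compact convex set (Theorems 5.1 and 6.1). At almost every point the frontier lies below its tangent plane up to an error of order
$$t^2\sqrt{\log(1/t)\log\log\log(1/t)}$$
at distance $t$. This order is attained almost everywhere by a linear fractional problem. Twice differentiable scalarizations can therefore miss almost the whole frontier, while a slight modification of the function of [5] misses only a null set. For polytopes, and for smooth constraints with a Slater point, the error is $O(t^2)$ and no modification is needed. In contrast with arguments based on Sard's theorem, the required smoothness does not grow with $n$.

The starting point is Lemma 3.1. Away from its critical points, such an objective satisfies the gradient inequality of Avriel's $r$-concave functions [3], up to the ratio of the gradient norms at the two points. Factors depending on two points also occur in V-invexity [10]; what matters here is that the factor splits into a product. From this we derive a trapezoidal rule for the frontier. The remaining tools are classical: Minty's change of variables [16], as used in [1], the passage from a condition on a set to a function defined everywhere [18], and the law of the iterated logarithm for Bloch and Zygmund functions of Makarov [12] and Anderson and Pitt [2]. A related loss of smoothness, for projections of convex bodies, was found by Kiselman [11].

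## 2. Statement of the problem

We study the problem
$$P:\quad \max\ \varphi(x)=(\varphi_1(x),\dots,\varphi_s(x)),\qquad x\in X,$$
under the following standing assumptions.

- $s\ge2$, and $X$ is a nonempty compact convex subset of an open convex set $A\subset\mathbb R^n$.
- Each $\varphi_i:A\to\mathbb R$ has a locally Lipschitz gradient.
- Each $\varphi_i$ is pseudoconcave: $\varphi_i(x')>\varphi_i(x)$ implies $\nabla\varphi_i(x)\cdot(x'-x)>0$.

A pseudoconcave function is quasi-concave, so that
$$\varphi_i(x')\ge\varphi_i(x)\ \Longrightarrow\ \nabla\varphi_i(x)\cdot(x'-x)\ge0. \tag{2.1}$$

Vector inequalities, strict or not, are componentwise, and balls $B(y,h)$ are closed. The letter $C$ denotes constants which may change from line to line. Set $m=s-1$ and $K=\varphi(X)$. The *efficient frontier* is
$$E=\{u\in K:\ u'\in K,\ u'\ge u\Rightarrow u'=u\}.$$
On $E$, "almost every" refers to $m$-dimensional Hausdorff measure. Such statements are of course empty when $E$ has measure zero.

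A point $x^0\in X$ is *weakly efficient* if no $x\in X$ satisfies $\varphi(x)>\varphi(x^0)$. In this case the convex set $D\varphi(x^0)(X-x^0)$ misses the open positive orthant. Hence there is $\lambda\ge0$, $\lambda\ne0$, with
$$\sum_{i=1}^s\lambda_i\nabla\varphi_i(x^0)\cdot(x-x^0)\le0\qquad\forall x\in X. \tag{2.2}$$
Any such $\lambda$ is called a *multiplier* at $x^0$.

For a positive function $\Lambda$ on $(0,\infty)$ put
$$w^\Lambda_{\lambda\mu}(z)=\sum_{i=1}^s\lambda_i\,z_i\,e^{-\mu z_i\Lambda(|z_i|)},$$
where a term with $z_i=0$ is zero. Given $x^0\in X$, set $f=\varphi-\varphi(x^0)$ and consider
$$P_\Lambda(\lambda,\mu):\quad\max\ w^\Lambda_{\lambda\mu}(f(x)),\qquad x\in X.$$
The problem of [5] corresponds to $\Lambda=1$. Our second choice is $\Lambda=L$, where
$$L(t)=\sqrt{\log(1/t)\,\log\log\log(1/t)}\quad\text{for }0<t\le t_0=\exp(-e^e),$$
and $L(t)=L(t_0)$ for $t>t_0$. In both cases $\Lambda\ge1$ is nonincreasing, $t\Lambda(t)$ is increasing, and $t\Lambda(t)\to0$ as $t\to0$.

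We say that $u=\varphi(x^0)$ is *$\Lambda$-scalarizable* if, for some $\lambda>0$ and $\mu>0$, the optimal solutions of $P_\Lambda(\lambda,\mu)$ are exactly the points $x\in X$ with $\varphi(x)=u$.

The next example shows that exceptional values must be allowed.

**Example 2.1:** Let $\varphi(x)=(x_2/x_1,\,-x_2)$ and $X=[1,2]\times[-1,1]$. The origin belongs to $E$. Near the origin $K$ contains both lines $u_2=-u_1$ and $u_2=-2u_1$. Hence a differentiable function with a maximum on $K$ at the origin has zero gradient there.

Finally, we call $X$ *regular* if at each $x\in X$ the tangent cone $T$ is polyhedral and
$$\operatorname{dist}(x+d,X)=O(|d|^2)\qquad\text{as }d\to0,\ d\in T.$$

**Remark 2.1:** Polytopes are regular. So is $X=\{x\in A:g_j(x)\ge0,\ j=1,\dots,q\}$, when the $g_j$ are pseudoconcave with locally Lipschitz gradients and are all positive at some point $\bar x$. Indeed, $\nabla g_j(x)\cdot(\bar x-x)>0$ for the constraints active at $x$. If $d$ is small and $\nabla g_j(x)\cdot d\ge0$ for these constraints, then $x+d+C|d|^2(\bar x-x)\in X$. This identifies $T$ and gives the estimate.

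## 3. Normalized exponential scalarization

Set $e_\mu(t)=(1-e^{-\mu t})/\mu$. All our positive results rest on the following inequality.

**Lemma 3.1:** Let $\phi$ be one of the objectives, and let $Y\subset A$ be a compact set on which $\nabla\phi\neq0$. For all sufficiently large $\mu$,
$$\frac{\nabla\phi(x)\cdot(x'-x)}{|\nabla\phi(x)|}\ \ge\ \frac{e_\mu(\phi(x')-\phi(x))}{|\nabla\phi(x')|}\qquad\forall x,x'\in Y. \tag{3.1}$$

**Proof:** Choose positive constants $\gamma,\Gamma,M,r_0$ such that $\gamma\le|\nabla\phi|\le\Gamma$ on $Y$, and such that for $x'\in Y$ and $|d|\le r_0$ we have $x'+d\in A$ and
$$\phi(x'+d)\ge\phi(x')+\nabla\phi(x')\cdot d-M|d|^2 .$$
Let $\nu,\nu'$ be the unit gradients at $x,x'$. Put $g=|\nabla\phi(x')|$, $t=\phi(x')-\phi(x)$ and $r=e_\mu(t)/g$. We must show that $\nu\cdot(x'-x)\ge r$.

Let $t\ge0$. For large $\mu$ we have $0\le r\le1/(\mu\gamma)\le r_0$ and
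$$t=-\mu^{-1}\log(1-\mu gr)\ge gr+\tfrac12\mu g^2r^2\ge gr+Mr^2 .$$
Thus $\phi(x'-r\nu)\ge\phi(x)$, and (2.1) gives $\nu\cdot(x'-x)\ge r$.

Let $t=-\tau<0$, so that $-r\ge(\tau+\mu\tau^2/2)/g$. Put $c=4M/\gamma^2$ and $\delta=\min(1/c,\gamma r_0/2)$. If $\tau\le\delta$, the number $\rho=(\tau+c\tau^2)/g$ satisfies $\rho\le2\tau/\gamma\le r_0$, and
$$\phi(x'+\rho\nu')\ge\phi(x')+g\rho-M\rho^2\ge\phi(x).$$
By (2.1), $\nu\cdot(x'-x)\ge-\rho$, and $-\rho\ge r$ when $\mu\ge2c$. If $\tau>\delta$, then $-r\ge\mu\delta^2/(2\Gamma)$, which exceeds the diameter of $Y$ for large $\mu$. ♦

As a first consequence, the obstacle of Example 2.1 disappears if the scalar problem may use the gradient norms.

**Theorem 3.1:** Suppose that no $\varphi_i$ has a critical point in $X$. There is $\mu_0$ with the following property for every $\mu\ge\mu_0$. A point $x^0\in X$ is weakly efficient if and only if, for some $\lambda\ge0$, $\lambda\neq0$, it is an optimal solution of
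$$\max\ \sum_{i=1}^s\lambda_i\,\frac{f_i(x)\,e^{-\mu f_i(x)}}{|\nabla f_i(x)|},\qquad x\in X .$$

**Proof:** Apply Lemma 3.1 with $Y=X$ to each objective. Let $\bar\lambda$ be a multiplier at $x^0$ and put $\lambda_i=\bar\lambda_i|\nabla\varphi_i(x^0)|$. By (2.2) and (3.1),
$$\sum_{i=1}^s\lambda_i\frac{e_\mu(f_i(x))}{|\nabla f_i(x)|}\le0\qquad\forall x\in X. \tag{3.2}$$
Since $te^{-\mu t}\le e_\mu(t)$ for all $t$, the scalar objective is nonpositive on $X$, and it vanishes at $x^0$. Conversely, it is positive at any point where $f(x)>0$. ♦

The same inequality shows that, as far as frontiers are concerned, linear fractional problems already represent this whole class.

**Corollary 3.1:** Under the assumption of Theorem 3.1, let $\mu\ge\mu_0$ and $\psi_i=-e^{-\mu\varphi_i}$. There is a compact convex set $Z\subset\{(\xi,\eta)\in\mathbb R^{2s}:\xi>0\}$ such that the problem $\max(\eta_1/\xi_1,\dots,\eta_s/\xi_s)$ on $Z$ has the same efficient frontier as $\max\psi$ on $X$.

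**Proof:** Let $Z$ be the convex hull of the points with $\xi_i=1/|\nabla\varphi_i(x)|$ and $\eta_i=\xi_i\psi_i(x)$, $x\in X$. The image of the fractional problem contains $\psi(X)$. It suffices to show that each of its points $r=(\eta_i/\xi_i)_i$ satisfies $r\le\psi(x)$ for some $x\in X$.

Otherwise $\max_{x\in X}\min_i(\psi_i(x)-r_i)<0$. Let $x^0$ attain the maximum, and let $I$ be the set of indices attaining the minimum at $x^0$. No feasible direction at $x^0$ has positive derivative for all $\varphi_i$, $i\in I$, so there is a multiplier supported on $I$. Then (3.2) reads
$$\sum_{i\in I}b_i\,(\eta_i-\xi_i\psi_i(x^0))\le0$$
at the points generating $Z$, for some $b\ge0$, $b\ne0$. Being linear, this inequality holds on $Z$. This contradicts $r_i>\psi_i(x^0)$ for $i\in I$. ♦

## 4. Local separation

We now return to scalarizing functions which depend only on the values of the objectives.

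### 4.1 The frontier as a graph

Let $D=K-\mathbb R^s_+$. Denote by $u_{-i}$ and $D_i$ the projections of $u$ and $D$ which omit the $i$-th coordinate, and put
$$S=\{u\in\partial D:\ u_{-i}\in\operatorname{int}D_i,\ i=1,\dots,s\}.$$

**Lemma 4.1:**

i) $E\setminus S$ has measure zero.

ii) $S\subset E$. If $x\in X$ and $\varphi(x)\in S$, then every $\nabla\varphi_i(x)$ is nonzero and every multiplier at $x$ is strictly positive.

iii) $S=\{(y,v(y)):y\in\Omega\}$, where $\Omega\subset\mathbb R^m$ is open and $v$ is continuous.

**Proof:** i) The set $E$ is Borel, since $K\setminus E$ is a countable union of compact sets. Each point of $E\setminus S$ lies in one of the cylinders $\{u:u_{-i}\in\partial D_i\}$. Since $D_i-\mathbb R^m_+=D_i$, the set $\partial D_i$ is a Lipschitz graph over the hyperplane orthogonal to $(1,\dots,1)$; it is a point if $m=1$. The set $E$ meets each generator of the cylinder at most once, and Fubini's theorem applies.

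ii) Let $u\in S$, and take any $x\in X$ with $\varphi(x)\ge u$. For each $i$ there is $x^i\in X$ with $\varphi_j(x^i)>u_j$ for all $j\ne i$. By pseudoconcavity and continuity, the same strict inequalities hold at $x+t(x^i-x)$ for small $t>0$. If $\varphi_i(x)>u_i$, it would follow that $u\in\operatorname{int}D$. Hence $\varphi(x)=u$, and $u\in E$.

Moreover $\nabla\varphi_j(x)\cdot(x^i-x)>0$ for $j\neq i$. Thus no gradient vanishes, and (2.2) excludes $\lambda_i=0$.

iii) For $y\in\operatorname{int}D_s$ let
$$v(y)=\max\{\varphi_s(x):\ x\in X,\ \varphi_j(x)\ge y_j,\ j\le m\}.$$
This function is upper semicontinuous by compactness. It is lower semicontinuous because, as in ii), an optimal point is a limit of points of $X$ satisfying the $m$ inequalities strictly. Its graph lies in $\partial D$ and, by the proof of ii), contains $S$. The remaining conditions defining $S$ are open. ♦

Fix a closed cube $Q\subset\Omega$. Consider the pairs $(x,\lambda)$ such that $x\in X$, $\varphi(x)$ lies on the graph of $v$ over $Q$, and $\lambda$ is a multiplier at $x$ with $\sum\lambda_i=1$. They form a compact set, on which the $\lambda_i$ and the $|\nabla\varphi_i(x)|$ are bounded away from zero.

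Choose one pair for each $y\in Q$ in a Borel way, for instance the lexicographically least. Denote its point by $x(y)$, and rescale its multiplier to the form $(p(y),1)$. For $i\le m$ put
$$\alpha_i(y)=\frac{|\nabla\varphi_s(x(y))|}{|\nabla\varphi_i(x(y))|},\qquad\beta_i(y)=\frac{p_i(y)}{\alpha_i(y)} .$$
The functions $p_i,\alpha_i,\beta_i$ are Borel and lie between two positive constants.

Combine (2.2) and (3.1) at $x(y)$ and $x(y')$, use $e_\mu(t)\ge t-Ct^2$ for bounded $t$, and divide by the coefficient of the last objective. We obtain
$$v(y')-v(y)+\sum_{i=1}^m\beta_i(y)\alpha_i(y')(y_i'-y_i)\le C|y'-y|^2+C|v(y')-v(y)|^2 .$$
By subdividing $Q$ we may assume that $C|v(y')-v(y)|\le1/2$ on $Q$. The inequality, used in both orders, then shows that $v$ is Lipschitz on $Q$. Hence
$$v(y')-v(y)+\sum_{i=1}^m\beta_i(y)\alpha_i(y')(y_i'-y_i)\le C|y'-y|^2\qquad\forall y,y'\in Q. \tag{4.1}$$
The same holds if $\beta(y)$ is formed with any other multiplier $(\tilde p,1)$ at $x(y)$.

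Countably many such cubes cover $\Omega$, and Lebesgue null subsets of $Q$ lift to null subsets of $E$. It is therefore enough to study almost every $y\in Q$.

### 4.2 A trapezoidal rule

We need a standard consequence of the area formula.

**Lemma 4.2:** Let $G\subset\mathbb R^m$ and $\Phi:G\to\mathbb R^m$ be Borel, with $|\Phi(y')-\Phi(y)|\ge c|y'-y|$ for some $c>0$. Then, up to a null set, $G$ is a countable union of compact sets on each of which $\Phi$ is Lipschitz.

**Proof:** Extend $\Phi^{-1}$ to a Lipschitz map $\Psi$ on $\mathbb R^m$. The points where $\Psi$ has no invertible differential have a null image. The other points form a countable union of Borel sets on each of which $\Psi$ has a Lipschitz inverse [8, 3.2.2 and 3.2.3]. Take the preimages of these sets under $\Phi$ and exhaust them, up to null sets, by compact sets. ♦

Put $k_i=\frac12\log(\beta_i/\alpha_i)$, so that
$$\alpha_i=\sqrt{p_i}\,e^{-k_i},\qquad\beta_i=\sqrt{p_i}\,e^{k_i}.$$
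We call a compact set $F\subset Q$ *admissible* if $k|_F$ is Lipschitz and $p|_F$ is continuous.

**Lemma 4.3:** Countably many admissible sets cover $Q$ up to a null set. If $F$ is admissible, then
$$\Big|v(y')-v(y)+\sum_{i=1}^m\sqrt{p_i(y)p_i(y')}\,(y'_i-y_i)\Big|\le C|y'-y|^2\qquad\forall y,y'\in F. \tag{4.2}$$

**Proof:** Let $y,y'\in Q$ and $d=k(y')-k(y)$. Then
$$\beta_i(y)\alpha_i(y')=\sqrt{p_i(y)p_i(y')}\,e^{-d_i}.$$
Adding (4.1) to the inequality with $y$ and $y'$ exchanged gives
$$\sum_ic_i\,d_i\,(y'_i-y_i)\ge-C|y'-y|^2,\qquad c_i=\sqrt{p_i(y)p_i(y')}\ \frac{\sinh d_i}{d_i},$$
where the last quotient is $1$ if $d_i=0$. The $c_i$ lie between two positive constants. For a large constant $R$, the map $\Phi(y)=k(y)+Ry$ therefore satisfies
$$\sum_ic_i\,(\Phi_i(y')-\Phi_i(y))(y_i'-y_i)\ge|y'-y|^2 .$$
By the Cauchy–Schwarz inequality, Lemma 4.2 applies to $\Phi$. Together with Lusin's theorem for $p$, this proves the first assertion.

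On an admissible set $e^{\pm d_i}=1+O(|y'-y|)$, so (4.1), used in both orders, gives (4.2). ♦

For an admissible set $F$ and $y\in F$, let $\omega(y,h)$ be the diameter of $p(F\cap B(y,h))$. The next lemma shows that a bound on $\omega$ controls the frontier also at points outside $F$.

**Lemma 4.4:** Let $\Lambda=1$ or $\Lambda=L$. Let $y\in\operatorname{int}Q$ be a density point of an admissible set $F$, with $\omega(y,h)=O(h\Lambda(h))$ as $h\to0$. Then for all $y'\ne y$ near $y$
$$v(y')-v(y)+p(y)\cdot(y'-y)\le C|y'-y|^2\Lambda(|y'-y|). \tag{4.3}$$

**Proof:** Let $h=|y'-y|$ be small, and take a regular simplex with centre $y'$ and circumradius $h$. Since $y$ is a density point, we can move its vertices slightly to points $z^0,\dots,z^m\in F\cap B(y,3h)$ in such a way that $y'=\sum_j\theta_jz^j$ remains a convex combination.

We have $\beta(z^j)=\beta(y)+O(h\Lambda(h))$. Hence (4.1) for the pair $z^j,y'$ gives
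$$v(y')-v(z^j)+\sum_i\beta_i(y)\alpha_i(y')(y_i'-z^j_i)\le Ch^2\Lambda(h).$$
Averaging with the weights $\theta_j$ cancels the sum over $i$, and with it the uncontrolled quantity $\alpha(y')$. Thus
$$v(y')\le\sum_j\theta_jv(z^j)+Ch^2\Lambda(h).$$
Finally, $v(z^j)=v(y)-p(y)\cdot(z^j-y)+O(h^2\Lambda(h))$ by (4.2). ♦

### 4.3 The oscillation of the multipliers

It remains to estimate $\omega$. We first show that (4.2) forces $p$ to be nearly affine at every small scale. The slopes of the approximations are then compared with a martingale of face averages, of the kind used for Zygmund functions in [7].

**Theorem 4.1:** If $F$ is admissible, then $\omega(y,h)=O(hL(h))$ as $h\to0$ for almost every $y\in F$.

**Proof:** *Step 1: affine approximation.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis and let $y\in F$. Say that $F$ is *thick at $(y,h)$* if there are $z^1,\dots,z^m\in F$ with
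$$|z^j-y-\tfrac h2\mathbf e_j|\le\frac h{4m}.$$
At a density point this holds for all small $h$. The matrix with rows $z^j-y$ then has an inverse of norm at most $4/h$. In particular, an affine map bounded by $\eta$ on $F\cap B(y,h)$ has a linear part of norm at most $C\eta/h$.

Assume thickness and write $\omega=\omega(y,h)$. The geometric and arithmetic means of two values of $p_i$ on $F\cap B(y,h)$ differ by $O(\omega^2)$. For $z,z'$ in this set, (4.2) therefore gives
$$v(z')-v(z)+\tfrac12(p(z)+p(z'))\cdot(z'-z)=O(h^2+h\omega^2).$$
Add this relation for the pairs $(y,z^j)$, $(z^j,z)$ and $(z,y)$. The values of $v$ cancel, and we find
$$(p(z)-p(y))\cdot(z^j-y)=(p(z^j)-p(y))\cdot(z-y)+O(h^2+h\omega^2).$$
Solving these $m$ equations for $p(z)-p(y)$, we obtain a matrix $H(y,h)$, independent of $z$, such that
$$|p(z)-p(y)-H(y,h)(z-y)|\le C(h+\omega^2)\qquad\forall z\in F\cap B(y,h). \tag{4.4}$$
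Since $\omega$ is bounded, thickness also gives $\|H(y,h)\|\le C(1+\omega/h)$.

*Step 2: removal of the quadratic term.* Let $y$ be a density point. By Step 1, for $0<\theta<1$ and small $h$,
$$\omega(y,\theta h)\le C_1\big(\theta\,\omega(y,h)+\omega(y,h)^2+h\big),$$
with $C_1$ independent of $\theta$. Fix $\theta$ with $2C_1\theta\le\theta^{3/4}$. Since $p|_F$ is continuous, $\omega(y,h)\le\theta$ for small $h$, and then
$$\omega(y,\theta h)\le\theta^{3/4}\omega(y,h)+C_1h .$$
Iteration gives $\omega(y,h)=O(h^{3/4})$.

Let $G_N$ be the Borel set of those $y\in F$ for which $F$ is thick at $(y,2^{-j})$ and $\omega(y,2^{-j})^2\le2^{-j}$ for all $j\ge N$. These sets cover the density points. It suffices to prove the theorem almost everywhere on a nonempty compact set $G\subset G_N$.

For $y\in G$ and $j\ge N$ put $H_j(y)=H(y,2^{-j})$ and $\ell_{y,j}(z)=p(y)+H_j(y)(z-y)$. By (4.4),
$$|p-\ell_{y,j}|\le C2^{-j}\quad\text{on }F\cap B(y,2^{-j}). \tag{4.5}$$
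If $y'\in G$ and $|y'-y|\le2^{-j-1}$, then $\ell_{y,j}-\ell_{y',j+1}$ is bounded by $C2^{-j}$ on $F\cap B(y',2^{-j-1})$. Thickness gives
$$\|H_j(y)-H_{j+1}(y')\|\le C,\qquad|\ell_{y,j}-\ell_{y',j+1}|\le C2^{-j}\ \text{ on }B(y,2^{-j}). \tag{4.6}$$

*Step 3: extension.* Fix a dense sequence in $G$, and put $g=p$ on $G$. If $2^{-i-1}\le\operatorname{dist}(z,G)<2^{-i}$ with $i\ge N$, let $y'$ be the first term of the sequence with $|z-y'|<2^{-i}$, and put $g(z)=\ell_{y',i}(z)$. This defines a Borel map near $G$. We claim that
$$|g-\ell_{y,j}|\le C2^{-j}\quad\text{on }B(y,2^{-j-3}),\qquad y\in G,\ j\ge N. \tag{4.7}$$
At points of $G$ this is (4.5). At any other point $z$ of the ball, the corresponding $i$ and $y'$ satisfy $i\ge j+2$ and $|y'-y|\le2^{-j-1}$. The first part of (4.6), applied repeatedly at $y'$, gives
$$|\ell_{y',i}(z)-\ell_{y',j+1}(z)|\le C(i-j)2^{-i}\le C2^{-j}.$$
The second part of (4.6) now proves the claim.

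*Step 4: the martingale.* Fix an integer $q$ with $\sqrt m\,2^{-q}\le1/8$. For a closed dyadic cube $R$ of side $2^{-l}$ on which $g$ is defined and bounded, define a matrix $M(R)$ as follows. Its $i$-th column is $2^l$ times the difference between the means of $g$ on the upper and lower faces of $R$ orthogonal to $\mathbf e_i$. Applied to an affine map, this operation returns the linear part. Moreover $M(R)$ is the average of $M$ over the $2^m$ children of $R$, because interior faces cancel.

If $l\ge N+q$ and $R$ contains a point $y\in G$, then (4.7) holds on $R$ with $j=l-q$. Hence
$$\|M(R')-H_{l-q}(y)\|\le C\quad\text{when $R'$ is $R$ or a child of $R$.} \tag{4.8}$$

Start from one of the finitely many cubes of side $2^{-N-q}$ which meet $G$. Follow the dyadic cubes containing a uniformly distributed point, and stop at the first one which misses $G$. By (4.8), the values of $M$ form a martingale $(M_l)_{l\ge N+q}$ with bounded increments.

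Apply the maximal form of Azuma's inequality [4] to each entry. For a sufficiently large $C$,
$$\mathbb P\Big(\max_{l\le2^r}\|M_l-M_{N+q}\|>C\sqrt{2^r\log r}\Big)=O(r^{-2}).$$
By the Borel–Cantelli lemma, $\|M_l\|=O(\sqrt{l\log\log l})$ almost everywhere. At points of $G$ the process never stops, so (4.8) gives
$$\|H_j(y)\|=O\big(\sqrt{j\log\log j}\big)=O(L(2^{-j}))$$
for almost every $y\in G$. The theorem follows from (4.5). ♦

For regular feasible sets the factor $L$ can be removed.

**Theorem 4.2:** If $X$ is regular, then $Q$ is covered, up to a null set, by countably many admissible sets on each of which $p$ is Lipschitz.

**Proof:** Let $F$ be admissible and let $y\in\operatorname{int}Q$ be a density point of $F$. Put $x=x(y)$ and $\lambda=(p(y),1)$.

Let $(\tilde p,1)$ be any multiplier at $x$. As $y'\to y$ in $F$, (4.1) and the continuity of $\alpha|_F$ give
$$v(y')-v(y)+\tilde p\cdot(y'-y)\le o(|y'-y|).$$
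Comparing with (4.2), we find $(\tilde p-p(y))\cdot(y'-y)\le o(|y'-y|)$. Since $y$ is a density point, $\tilde p=p(y)$.

Let $T$ be the tangent cone of $X$ at $x$. The cone $D\varphi(x)T-\mathbb R^s_+$ is polyhedral, hence closed. Its polar consists of zero and the multipliers, so it is the ray through $\lambda$. The cone is therefore the half-space $\{z:\lambda\cdot z\le0\}$.

Write any $z\perp\lambda$ as a nonnegative combination of the vectors of a basis of $\lambda^\perp$ and their opposites. This gives $d\in T$ with $D\varphi(x)d\ge z$ and $|d|\le C|z|$. For small $z$, regularity then gives $x'\in X$ with
$$\varphi_i(x')\ge\varphi_i(x)+z_i-C|z|^2,\qquad i=1,\dots,s.$$
Take $z=(y'-y,\,-p(y)\cdot(y'-y))$. Since $v$ is Lipschitz, we obtain
$$v(y')\ge v(y)-p(y)\cdot(y'-y)-N|y'-y|^2 \tag{4.9}$$
for $y'$ near $y$ and some integer $N$. After increasing $N$, this holds for all $y'\in Q$.

Let $F_N$ be the compact set of those $y\in F$ for which (4.9) holds on $Q$. These sets cover almost all of $F$. For $y,y'\in F_N$, adding (4.9) in both orders gives
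$$(p(y')-p(y))\cdot(y'-y)\le2N|y'-y|^2 .$$
Thus Lemma 4.2 applies to $\Phi(y)=(2N+1)y-p(y)$ on $F_N$. Compact subsets of $F$ are admissible, and the assertion follows. ♦

## 5. Global separation

As in [5, Theorem 4.2], we pass from local to global separation by increasing $\mu$. The strict positivity of the weights is used in this step.

**Lemma 5.1:** Let $\Lambda=1$ or $\Lambda=L$, let $u\in E$ and let $\lambda>0$. Suppose that $\lambda\cdot z\le C|z|^2\Lambda(|z|)$ for all sufficiently small nonzero $z\in K-u$. Then, for all large $\mu$, we have $w^\Lambda_{\lambda\mu}(z)<0$ for every nonzero $z\in K-u$.

**Proof:** Let $z\in K-u$ be nonzero and put $t=-\min_iz_i$. By efficiency, $0<t\le|z|$. Each term of $w^\Lambda_{\lambda\mu}(z)$ is at most $\lambda_iz_i$. Using $e^a\ge1+a$ in a term with $z_i=-t$, we get
$$w^\Lambda_{\lambda\mu}(z)\le\lambda\cdot z-\mu\,(\min_i\lambda_i)\,t^2\Lambda(t).$$
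It suffices to show that $\lambda\cdot z\le Ct^2\Lambda(t)$.

Near the origin $\lambda\cdot z\le o(|z|)$. Since $\lambda>0$, the positive components of $z$ are at most $Ct+o(|z|)$, so $|z|\le Ct$. The required bound follows because $\Lambda(|z|)\le\Lambda(t)$. Away from the origin, compactness and efficiency bound $t$ away from zero, while $\lambda\cdot z$ is bounded. ♦

We can now state the main result.

**Theorem 5.1:** Let $s\geq 2$ objectives be pseudoconcave, with locally Lipschitz gradients, on an open convex set containing the compact convex set $X$.

i) Almost every $u\in E$ is $L$-scalarizable.

ii) If $X$ is regular, almost every $u=\varphi(x^0)\in E$ is $1$-scalarizable. That is, for some $\lambda>0$ and $\mu>0$, the optimal solutions of
$$\max\ \sum_{i=1}^s\lambda_if_i(x)e^{-\mu f_i(x)},\qquad x\in X,$$
are exactly the feasible points with $\varphi(x)=u$.

**Proof:** By Section 4.1 it suffices to consider $u=(y,v(y))$ for almost every $y$ in a cube $Q$. In case i), Lemma 4.3 and Theorem 4.1 show that Lemma 4.4 applies with $\Lambda=L$. In case ii), Theorem 4.2 shows that it applies with $\Lambda=1$.

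Every point $(y',u_s')\in K$ near $u$ satisfies $u'_s\le v(y')$. Since $t^2\Lambda(t)$ is increasing, (4.3) gives the hypothesis of Lemma 5.1 with $\lambda=(p(y),1)$. ♦

**Remark 5.1:** For $\Lambda=1$, the proof of Lemma 5.1 also works for $\sum_i\lambda_ie_\mu(z_i)$. Hence, for regular $X$, almost every efficient value is obtained by minimizing a function $\sum_ic_ie^{-\mu\varphi_i(x)}$ with $c>0$. This is the type of function used in [14] and [15], and no assumption on the frontier is needed here.

## 6. Optimality of the iterated logarithm

The following theorem shows that regularity cannot be omitted in ii) of Theorem 5.1, and that $L$ cannot be replaced in i) by any function of smaller order. We reverse the argument of Section 4: starting from a function which satisfies the trapezoidal rule, we construct a convex feasible set.

**Theorem 6.1:** For each $s\ge2$ there is a problem $P$ in $3(s-1)$ variables, with $s-1$ linear fractional objectives and one linear objective, such that:

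i) $E$ is the graph of a $C^1$ function on $[0,1]^{s-1}$ whose partial derivatives lie in $[-3/2,-1/2]$;

ii) for almost every $u\in E$, no function $w$ satisfying $w(0)=0$ and
$$w(z)=\lambda\cdot z+o\big(|z|^2L(|z|)\big)\quad\text{as }z\to0,\qquad\lambda\ne0,$$
has a local maximum on $K-u$ at the origin.

**Proof:** Put
$$W(t)=\sum_{j\ge1}4^{-j}\cos(2\pi2^jt),\qquad\sigma_N(t)=\sum_{j=1}^N\cos(2\pi2^jt).$$
Let $2^{-N-1}<|h|\le2^{-N}$ with $N\ge0$. The sum of the first $N$ terms of $W$ has second derivative $-4\pi^2\sigma_N$ and third derivative $O(2^N)$. The remainder is $O(4^{-N})$, with derivative $O(2^{-N})$. Taylor's formula gives, uniformly in $t$,
$$W'(t+h)-W'(t)=O((N+1)|h|)=O(|h|^{1/2}), \tag{6.1}$$
$$W(t+h)-W(t)-\tfrac h2\big(W'(t)+W'(t+h)\big)=O(h^2), \tag{6.2}$$
$$W(t+h)-W(t)-hW'(t)=-2\pi^2h^2\sigma_N(t)+O(h^2). \tag{6.3}$$

Set $v(t)=-t-\varepsilon W(t)$ and $p=-v'$. By (6.1) and (6.2), we can fix $\varepsilon>0$ so small that $1/2\le p\le3/2$ and
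$$\big|v(t+h)-v(t)+h\sqrt{p(t)p(t+h)}\big|\le h^2/4\qquad\text{for }|h|\le1 .$$
Put $\alpha(t)=\sqrt{p(t)}\,e^{-t}$ and $\beta(t)=\sqrt{p(t)}\,e^{t}$. Since $h(e^{-h}-1)\le-h^2/2$ for $|h|\le1$, we obtain
$$v(t')-v(t)+\beta(t)\alpha(t')(t'-t)\le0\qquad\forall t,t'\in[0,1]. \tag{6.4}$$

Let $X_0\subset\mathbb R^3$ be the convex hull of the curve
$$\big(\alpha(t),\ t\alpha(t),\ v(t)\big),\qquad0\le t\le1 .$$
It is compact, and on it $x_1>0$ and $0\le x_2/x_1\le1$. By (6.4), for each $t\in[0,1]$ the affine inequality
$$x_3-v(t)+\beta(t)(x_2-tx_1)\le0$$
holds on the curve, hence on $X_0$. Choosing $t=x_2/x_1$ gives $x_3\le v(x_2/x_1)$ on $X_0$, with equality on the curve.

On $X=X_0^m$ consider the objectives
$$\varphi_i(x^1,\dots,x^m)=x^i_2/x^i_1\quad(i\le m),\qquad\varphi_s(x^1,\dots,x^m)=\sum_{i=1}^mx_3^i .$$
They are smooth and pseudoconcave on the convex set where the denominators are positive. Since $v$ is strictly decreasing, $E$ is the graph of $\sum_iv(y_i)$ over $[0,1]^m$. This proves i).

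The law of the iterated logarithm for lacunary series [19] states that, for almost every $t$ and for both signs,
$$\limsup_{N\to\infty}\frac{\pm\sigma_N(t)}{\sqrt{N\log\log N}}=1 .$$
Let $u\in E$ lie over a point $y\in(0,1)^m$ for which $t=y_1$ has this property. Suppose that $w$ as in ii) has a local maximum at the origin. Then $\lambda$ is normal to $E$ at $u$, so
$$\lambda=c\,(p(y_1),\dots,p(y_m),1),\qquad c\neq0.$$
For $h=2^{-N}$ small, the point $z=(h,0,\dots,0,v(y_1+h)-v(y_1))$ belongs to $K-u$, and $h\le|z|\le2h$. By (6.3),
$$w(z)=h^2\Big(2\pi^2c\,\varepsilon\,\sigma_N(y_1)+o\big(\sqrt{N\log\log N}\big)\Big).$$
This is positive for infinitely many $N$, a contradiction. ♦

**Corollary 6.1:** Let $\Lambda$ be positive with $\Lambda(t)=o(L(t))$ as $t\to0$. For the problem of Theorem 6.1, the $\Lambda$-scalarizable values form a null subset of $E$. So do the efficient values at which some twice differentiable function of the objectives has a nonzero gradient and a local maximum on $K$.

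**Proof:** Since $t^2L(t)$ is increasing, $w^\Lambda_{\lambda\mu}$ has the expansion required in ii) of Theorem 6.1. The increment of a twice differentiable function has it with remainder $O(|z|^2)$. ♦

In particular, although linear fractional problems on polytopes [6] are covered by ii) of Theorem 5.1, on a general convex set the exponential scalarization can miss almost every one of their efficient values.
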